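\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\pf}{\noindent\textit{Proof.} }
\newcommand{\epf}{\hfill$\square$\par\medskip}
\begin{document}
\title{Removal of All Spurious Fixed Points of a Lightly Loaded Hopfield Model\\ by Weak Random Antisymmetric Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that random synaptic asymmetry can remove every spurious fixed point of the Hopfield model while preserving the memories. A Gaussian antisymmetric matrix of strength $k$ is added to the Hebbian matrix of $p=o(N/(\ln N\ln\ln N))$ random patterns on $N$ neurons. The following statements hold with probability tending to one. If $k^2\ln N\to\tau\in(0,\infty)$, every fixed point is close to a pattern or a finite mixture of patterns whose squared stability margin is at least $\tau$. Any given such state with squared margin above $\tau$ has exactly one fixed point near it. Thus only retrieval states remain for $1/4<\tau<1$, and no fixed point remains for $\tau>1$. When $p$ is at least a power of $N$, the last spurious fixed point disappears at $1/[4(k^2+p/N)]=\ln N-\ln\ln N+O(1)$. Within the stated range of loadings, $k$ can be chosen so that the fixed points are exactly the patterns and their negatives if and only if $p=o(N/(\ln N)^{3/2})$. The patterns then have basins of attraction of linear radius. Mixture states still trap the dynamics, but the network never comes to rest in them.
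\end{abstract}
\maketitle

\section{Introduction}

The Hopfield model \cite{hop} recalls a memory by relaxing to a fixed point. With $N$ neurons, the Hebb rule makes a number of order $N/\ln N$ of random patterns into exact fixed points \cite{mprv}, with basins of attraction of linear radius \cite{kp}. It also creates fixed points that were never stored. Mixtures of patterns \cite{ags} are present as soon as three patterns are stored, and their stability has been established rigorously \cite{newman,gayrard}. The fact that the network has stopped therefore does not show that it has remembered anything.

Parisi \cite{parisi} and Hertz, Grinstein and Solla \cite{hgs} proposed in 1986 that asymmetric synapses could cure this defect. The spurious states would become time dependent, while the memories would remain stationary. The proposal has been supported by the solution of a spherical model \cite{cs} and by calculations of the average number of fixed points \cite{ta,scd}. For the Hebbian matrix with an added Gaussian antisymmetric part of strength $k$, Singh, Chengxiang and Dasgupta \cite{scd} found an exponential reduction of this number. Simulations of the sequential \cite{cds} and the synchronous \cite{singh} dynamics showed that asymmetry delays convergence to spurious fixed points more than it delays retrieval. These studies keep the asymmetry fixed as $N$ grows. To our knowledge it has remained open whether random asymmetry can remove \emph{all} the spurious fixed points and keep the patterns. The mixtures are the main obstacle, since their mean local fields, like those of a pattern, are bounded away from zero.

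In this paper we show that it can, at loadings $\alpha=p/N=o(1/(\ln N\ln\ln N))$. The right scale is $k^2=\tau/\ln N$. On this scale the antisymmetric part acts as a filter. A state whose mean local fields have smallest modulus $\Delta$ survives if $\Delta^2>\tau$ and is destroyed if $\Delta^2<\tau$. A pattern has $\Delta=1$, and every proper mixture has $\Delta\le1/2$. This leaves the window $1/4<\tau<1$. We locate its lower edge precisely enough to decide, within our range of loadings, when the fixed points can be made to coincide exactly with the patterns and their negatives. The condition is $p=o(N/(\ln N)^{3/2})$. The perturbation that achieves this is independent of the patterns.

The mechanism is suggested by Singh's calculation of the first two steps of the synchronous dynamics \cite{singh}. The first step depends only on the noise variance $s^2=\alpha+k^2$. The second contains a reaction field proportional to $(\alpha-k^2)\rho$, where $\rho$ is the density of local fields at zero. For $k^2\gg\alpha$ the reaction opposes the state of the neuron, and about $Nk^2\rho^2$ neurons are stable in neither orientation. Near a state of margin $\Delta$ this number is of order $N\mathrm{e}^{-\Delta^2/s^2}$, which passes from small to large at $\tau=\Delta^2$. This argument is only a guide, and the proofs do not use it.

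We exclude fixed points by a first moment method, as did Gardner \cite{gardner} and, rigorously, Feng, Shcherbina and Tirozzi \cite{fst} for the symmetric model. That antisymmetry suppresses the first moment is known for spin glasses \cite{gry}. Such calculations give the exponent at order $N$, whereas the effect that we need is of order $\ln N$. We reach this accuracy by using negative association \cite{jp}. To construct fixed points in the absence of an energy function, we round a mixed equilibrium at random, as is done in the theory of large games \cite{as}, and then reveal a small reserved part of the disorder.

The model and the method are set up in Section \ref{method}. The theorems are stated in Section \ref{results} and discussed in Section \ref{summary}. Their proofs are completed in Appendices \ref{appA}, \ref{appB} and \ref{appC}.

\section{First Moment Method}
\label{method}

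The patterns $\xi^1,\ldots,\xi^p$ are independent and uniform on $\{\pm1\}^N$. The synaptic matrix has zero diagonal and
\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu+kA_{ij}\qquad(i\ne j).
\end{equation}
Here $A_{ji}=-A_{ij}$, and the $A_{ij}$ with $i<j$ are centered Gaussians of variance $1/N$, independent of each other and of the patterns. The synchronous dynamics is $\sigma^{t+1}_i=\sgn(J\sigma^t)_i$. A configuration $\sigma$ is a \emph{fixed point} if all its stabilities $\gamma_i(\sigma)=\sigma_i(J\sigma)_i$ are positive. This notion does not depend on the order of updating, and ties have probability zero when $k>0$.

We write $L=\ln N$, $\alpha=p/N$ and $s^2=\alpha+k^2$. Both $p\ge1$ and $k$ may depend on $N$. Throughout the paper we assume
\begin{equation}
\alpha L\ln L\to0. \label{H}
\end{equation}
Unless stated otherwise, the lemmas also assume $c_0\le k^2L\le1/c_0$ for a constant $c_0>0$, and $N$ large. Positive constants $c,C$ may change from line to line and may depend on $c_0$ and on the mixture under consideration. ``With high probability'' (w.h.p.) means with probability tending to one. Distances between configurations are Hamming distances. The symbol $Z$ denotes a standard Gaussian, $\Phi$ its distribution function, and $\varphi_s$ the density of $sZ$. The symbol $X$ denotes an independent vector of independent fair signs.

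A \emph{mixture} is a vector $v\in\mathbb{R}^r$ with nonzero entries such that
\begin{equation}
\Delta(v):=\min_{x\in\{\pm1\}^r}|x\cdot v|>0,\qquad v=\EE[X\,\sgn(X\cdot v)].
\end{equation}
The second condition is the mean field equation of Ref.~\cite{ags}, and we call $\Delta$ the \emph{margin}. For distinct $\mu_1,\ldots,\mu_r$ the corresponding \emph{mixture state} is $\sigma_i^*=\sgn(\sum_av_a\xi_i^{\mu_a})$.

Since $v_a\ne0$, flipping $x_a$ changes the sign of $x\cdot v$ for some $x$, so $|v_a|\ge\Delta$. Bessel's inequality gives $|v|\le1$, and hence $r\le\Delta^{-2}$. A mixture is determined by the function $\sgn(x\cdot v)$, so only finitely many have margin above a given positive number. The case $r=1$ gives the states $\pm\xi^\mu$, with $\Delta=1$. For $r\ge2$ we have $|v_1|+|v_2|\le\EE|X_1\pm X_2|=1$, so $\Delta\le1/2$. The three-pattern mixture $v=(\frac12,\frac12,\frac12)$ attains this bound.

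Let $\Xi$ be the $N\times p$ matrix of patterns, with rows $\xi_i$, and let $m(\sigma)=\Xi^{\mathsf T}\sigma/N$ be the vector of overlaps. An $n\times p$ matrix of independent fair signs has norm at most $\sqrt n+C\sqrt p+t$, except with probability $2\mathrm{e}^{-ct^2}$ (Theorem 5.39 of Ref.~\cite{versh}). So w.h.p.\ $\|\Xi\|\le2\sqrt N$, and then $|m(\sigma)|\le2$ for all $\sigma$. The stabilities split as
\begin{equation}
\gamma_i=u_i+kg_i,\qquad u_i=\sigma_i\,\xi_i\cdot m-\alpha,\qquad g_i=\sigma_i(A\sigma)_i,
\end{equation}
where
\begin{equation}
\EE[g_i(\sigma)g_j(\sigma')]=\sigma_i\sigma_j'\,(\delta_{ij}\,\sigma\cdot\sigma'-\sigma_j\sigma_i')/N. \label{cov}
\end{equation}
The first lemma contains the effect of antisymmetry.

\begin{lemma}\label{shift}
For every $k>0$, $b\ge0$ and $\sigma$,
\[
\PP(\sigma\text{ is a fixed point}\mid\Xi)\le C\,\mathrm{e}^{Nb^2/k^2}\prod_i\Phi\Big(\frac{u_i-b}{k}\Big).
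\]
\end{lemma}
\pf By Eq.~(\ref{cov}) the $g_i$ have covariance $\delta_{ij}-1/N$. Let $\zeta$ be an independent centered Gaussian of variance $1/N$. Then the $z_i=g_i+\zeta$ are independent standard Gaussians. If $\sigma$ is a fixed point and $k\zeta\ge b$, then $u_i+kz_i>b$ for all $i$. Finally, $\PP(k\zeta\ge b)\ge c\,\mathrm{e}^{-Nb^2/k^2}$. \epf

The cost of the shift $b$ is quadratic, while the gain will be linear. Indeed, for a symmetric random variable $h$ independent of $Z$, and any $s>0$,
\begin{equation}
2\,\EE\,\Phi\Big(\frac{h+d}{s}\Big)=1+\sgn(d)\,\PP(|h+sZ|\le|d|). \label{sym}
\end{equation}
For fixed $h$ and $d\ge0$ the last probability is $2\varphi_s(h)\int_0^d\mathrm{e}^{-t^2/2s^2}\cosh(ht/s^2)\,dt$. Hence
\begin{equation}
d\,\varphi_s(h)\le\PP(|h+sZ|\le d)\le2d\,\varphi_s(h)\,\mathrm{e}^{d|h|/s^2}, \label{ball}
\end{equation}
where the lower bound requires $d\le s$. To average over the patterns we need a Gaussian approximation with small relative error.

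\begin{lemma}\label{dens}
Let $Y_j$ be independent signs and $a_j$ real numbers with $|\EE Y_j|\le|a_j|\le L^{-10}$ and $R=\sum a_j^2\le4$. Put $Q=\sum a_j^4$ and $s_R^2=k^2+R$. The density of $W=kZ+\sum a_j(Y_j-\EE Y_j)$ equals $[1+O(L^8Q+N^{-20})]\,\varphi_{s_R}(x)$ for $|x|\le s_RL$. Moreover, for all $x$,
\[
\PP(W>-x)\le\Phi\Big(\frac{x+L^9Q}{s_R}\Big)+N^{-10}.
\]
\end{lemma}
\pf Let $M(t)=\EE\,\mathrm{e}^{tW}$. For complex $|t|\le2L^2$, expansion of $\ln[\cosh(ta_j)+\EE Y_j\sinh(ta_j)]$ gives $\ln M(t)=s_R^2t^2/2+O(L^8Q)$, where $Q\le4L^{-20}$. The density at $x$ is $(2\pi)^{-1}\int M(t_0+iy)\,\mathrm{e}^{-(t_0+iy)x}dy$. We take $t_0=x/s_R^2=O(L^{3/2})$ and use the expansion for $|y|\le L^2$. Since $|M(t_0+iy)|\le M(t_0)\mathrm{e}^{-k^2y^2/2}$, the remaining $y$ give a relative error $\mathrm{e}^{-cL^3}$. This proves the first claim.

Hoeffding's inequality gives $\PP(|W|>s_RL)\le2\mathrm{e}^{-L^2/2}$. Integrating the density over the smaller tail, we obtain
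\[
\PP(W>-x)\le\Phi(x/s_R)+CL^8Q\,\Phi(-|x|/s_R)+N^{-10}.
\]
It remains to use $\Phi(y+\epsilon)-\Phi(y)\ge\epsilon\,\Phi(-|y|)/4$ for $0\le\epsilon\le1$, with $\epsilon=L^9Q/s_R$. \epf

The law of the model is invariant under $\xi_i\to\sigma_i\xi_i$, $A_{ij}\to\sigma_i\sigma_jA_{ij}$. In a first moment we may therefore take $\sigma=\mathbf1=(1,\ldots,1)$ and multiply by $2^N$. For a set $I$ of patterns, split $m=(m_I,m_\perp)$ and define
\begin{equation}
R=|m_\perp|^2,\qquad D=R-\alpha+L^9\sum_{\mu\notin I}(m^\mu)^4 .
\end{equation}

\begin{lemma}\label{NA}
Take $\sigma=\mathbf1$, and condition on $m$ and on the patterns in $I$. If $|m_\perp|_\infty\le L^{-10}$ and $R\le4$, then for every real $b$ the conditional expectation satisfies
\[
\EE\prod_i\Big[\Phi\Big(\frac{u_i-b}{k}\Big)+N^{-10}\Big]\le\prod_i\Big[\Phi\Big(\frac{\xi_{i,I}\cdot m_I+D-b}{s_R}\Big)+2N^{-10}\Big].
\]
\end{lemma}
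\pf Under the conditioning, the vectors $(m^\mu\xi_i^\mu)_{i\le N}$, $\mu\notin I$, are independent uniform permutations of fixed vectors. Such a family is negatively associated \cite{jp}. Thus a product of nonnegative increasing functions of disjoint sets of its members has expectation at most the product of the expectations. We apply this to the $N$ factors. In one factor the $\xi_i^\mu$, $\mu\notin I$, are independent with means $m^\mu$, so $\sum_{\mu\notin I}m^\mu\xi_i^\mu$ has mean $R$. Lemma \ref{dens} gives the stated bound. \epf

For $\sigma=\mathbf1$, the variables $N[(m^\mu)^2+L^9(m^\mu)^4]\,1\{|m^\mu|\le L^{-10}\}$ are independent and uniformly subexponential, with means at most $1+3L^9/N$. Bernstein's inequality gives an absolute constant $c_1>0$ such that, for $t\ge0$,
\begin{equation}
\PP\big(ND\ge L^9+t,\ |m_\perp|_\infty\le L^{-10}\big)\le\exp[-c_1\min(t^2/p,\,t)]. \label{Dtail}
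\end{equation}

\section{Results}
\label{results}

We first classify the fixed points on the scale $k^2\sim1/\ln N$.

\begin{theorem}\label{T1}
Assume (\ref{H}) and $k^2\ln N\to\tau\in(0,\infty)$.

(a) W.h.p.\ every fixed point lies within distance $o(N)$ of a mixture state with $\Delta^2\ge\tau$.

(b) For every mixture with $\Delta^2>\tau$ there is $\delta>0$ such that, for any given choice of its patterns, w.h.p.\ exactly one fixed point lies within distance $\delta N$ of the mixture state.
\end{theorem}

Part (a) concerns all $2^N$ configurations, so the spin glass fixed points are absent for every $\tau>0$. The mixtures disappear in the order of their margins. The symmetric five-pattern mixture goes at $\tau=9/64$, the three-pattern mixture at $\tau=1/4$, and the retrieval states at $\tau=1$. For $\tau>1$ there is no fixed point at all.

The transition at $\tau=1/4$ is resolved by the parameter
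\begin{equation}
K=N\exp\Big[-\frac{1}{4(\alpha+k^2)}\Big].
\end{equation}

\begin{theorem}\label{T2}
Assume (\ref{H}).

(a) There is an absolute constant $C_1$ such that, if $K\ge C_1\ln N$ and $k^2\ln N$ is bounded, then w.h.p.\ every fixed point lies within distance $o(N)$ of one of the states $\pm\xi^\mu$.

(b) For every $\beta\in(0,1)$ there is $c_\beta>0$ such that, if $p\ge N^\beta$ and $K\le c_\beta\ln N$, then w.h.p.\ some fixed point lies within distance $o(N)$ of a three-pattern mixture state.
\end{theorem}

We call the network \emph{perfect} if its fixed points are exactly the $2p$ states $\pm\xi^\mu$. In a perfect network any trajectory that comes to rest, from any initial state, has recalled a pattern or its negative without error.

\begin{theorem}\label{T3}
Assume (\ref{H}).

(a) If $K\ge C_1\ln N$ and $\alpha sK^2\to0$, the network is w.h.p.\ perfect. Moreover, for an absolute $\delta>0$, w.h.p.\ the synchronous dynamics takes every configuration within distance $\delta N$ of any $\pm\xi^\mu$ to that state in at most $\log_2N$ steps. The choice $K=C_1\ln N$ meets both conditions whenever $p=o(N/(\ln N)^{3/2})$.

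(b) If $p\ge aN/(\ln N)^{3/2}$ for some $a>0$, then for every choice of $k=k_N$ the upper limit of the probability that the network is perfect is less than one.
\end{theorem}

For example, if $p=\lfloor N^\beta\rfloor$ with $0\le\beta<1$, part (a) applies throughout $1/4<\tau<1/(2+2\beta)$.

\section{Summary and Discussions}
\label{summary}

A random antisymmetric perturbation of vanishing strength makes stationarity a certificate of recall, for up to $o(N/(\ln N)^{3/2})$ exactly stored patterns. This realizes the proposal of Refs.~\cite{parisi,hgs} at these loadings. The difference between the convergence times seen in Refs.~\cite{cds,singh} takes an extreme form: retrieval takes at most $\log_2N$ steps, and convergence to a spurious fixed point never occurs.

The perturbation does not free the network from the mixtures. Lemma \ref{contr} below, with $n_0=N/L^4$ and $n=\lfloor\delta N\rfloor$, shows that w.h.p.\ the ball of radius $n$ around a given mixture state is mapped into itself. When $\Delta^2<\tau$ and $\delta$ is small, a trajectory in this ball keeps moving forever.

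The same lemma shows that the symmetry of the noise is decisive. Suppose that $A$ is replaced by a symmetric Gaussian matrix. The estimates behind the lemma still hold, so every point on the boundary of the ball has an inward flip that lowers the energy $-\sigma\cdot J\sigma/2$. The minimizer of the energy over the ball is then a fixed point, whatever the value of $\tau$. The two kinds of noise have the same one-step dynamics \cite{singh}, yet only one of them removes the mixtures. This gives a precise form to Singh's warning against predictions based on the first step.

We have not treated loadings beyond (\ref{H}), which include the fixed $\alpha$ of the simulations. In particular, Theorem \ref{T3}(b) is proved only under (\ref{H}). The two constants in Theorem \ref{T2} have not been matched, and the periods of the attractors that replace the mixtures remain to be determined.

\appendix
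\section{Exclusion of the Spurious Fixed Points}
\label{appA}

For a configuration with $|m|\le2$, let $I=\{\mu:|m^\mu|>L^{-10}\}$, $r=|I|\le4L^{20}$ and $v=m_I$. Let $\chi=\EE\,\varphi_{s_R}(X\cdot v)$, which is the density of local fields at zero predicted by the overlaps.

\begin{lemma}\label{main}
There is a constant $C_*$ such that w.h.p.\ every fixed point satisfies
\begin{gather}
|R-\alpha|\le L^{-3}, \label{P1}\\
\chi\le C_*(r+1)L/\sqrt N, \label{P2}\\
\big|v-\EE[X\,\sgn(X\cdot v+s_RZ)]\big|_\infty\le N^{-1/3}. \label{P3}
\end{gather}
\end{lemma}
\pf \emph{Step 1: for every fixed $\delta>0$, w.h.p.\ all fixed points have $\chi\le3\delta$.}
Put $\bar\chi(m)=\EE\,\varphi_k(X\cdot m)$. Lemma \ref{dens} with fair signs gives $\chi\le2\bar\chi+o(1)$, so it suffices to exclude $\bar\chi\ge\delta$. Take $b=\delta k^2/4$ and a $k^5$-net of the ball $|m|\le2$ with at most $(5/k^5)^p$ points. By (\ref{H}) this number is $\mathrm{e}^{o(Nk^2)}$.

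Suppose that $\bar\chi(m)\ge\delta$, and let $m'$ be the nearest net point. Then $\bar\chi(m')\ge\delta-k^3\ge\delta/2$. The function $\ln\Phi(x)$ is concave with derivative at most $1+|x|$. On the event $\|\Xi\|\le2\sqrt N$, the Cauchy--Schwarz inequality therefore gives
\[
\prod_i\Phi\Big(\frac{u_i-b}{k}\Big)\le\mathrm{e}^{Ck^3N}\prod_i\Phi\Big(\frac{\sigma_i\xi_i\cdot m'-b}{k}\Big).
\]
By Eqs.~(\ref{sym}) and (\ref{ball}), the sum of the last product over all $\sigma$ has expectation at most $\mathrm{e}^{-Nb\delta/2}$. By Lemma \ref{shift}, the expected number of fixed points with $\bar\chi\ge\delta$ on this event is at most $\exp[-Nk^2\delta^2/16+o(Nk^2)]\to0$.

\emph{Step 2: the remaining states.}
Fix $I$ and $v$. We count the fixed points with these data and with $R\le4$, $\chi\le3\delta$ which violate one of Eqs.~(\ref{P1})--(\ref{P3}). Given $v$, these are conditions on $m_\perp$ alone. By Lemmas \ref{shift} and \ref{NA}, the expected count is at most the average over $m_\perp$, restricted to these conditions, of
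\begin{equation}
C\,\mathrm{e}^{Nb^2/k^2}\,[2\,\EE\,G(X)]^N\,\pi,\qquad G(x)=\Phi\Big(\frac{x\cdot v+d}{s_R}\Big)+2N^{-10}. \label{count}
\end{equation}
Here $b\ge0$ and $d\ge D-b$ may depend on $m_\perp$. The factor $\pi$ is the probability that $N$ independent samples from the law proportional to $G$ on $\{\pm1\}^r$ have empirical mean $v$. Let $c_2=c_1/16$.

If $D\ge c_2k^2$, take $b=0$ and $d=D$. Since $D\le2s_R^2$, Eqs.~(\ref{sym}) and (\ref{ball}) give
\[
2\,\EE\,G\le1+2D\,\EE\big[\varphi_{s_R}(X\cdot v)\,\mathrm{e}^{2|X\cdot v|}\big]+4N^{-10}.
\]
As $s_R\le3$, the last expectation is at most $\mathrm{e}^{2h_0}\chi+\sup_{h\ge h_0}\varphi_3(h)\mathrm{e}^{2h}$ for any $h_0\ge3$. Choosing $h_0$ large and then $\delta$ small makes it at most $c_1/4$. Since $Nk^2\gg p$, Eq.~(\ref{Dtail}) bounds the contribution of this case by $C\,\EE[\mathrm{e}^{c_1ND/2};D\ge c_2k^2]\le\mathrm{e}^{-cN/L}$.

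If $D<c_2k^2$, take $b=D_++N^{-1/2}$ and $d=-N^{-1/2}$. Then $Nb^2/k^2\le2ND_+^2/k^2+CL$. Equation (\ref{Dtail}) and $p=o(Nk^2)$ give
\[
\EE\big[\mathrm{e}^{4ND_+^2/k^2};\,D<c_2k^2\big]\le C,
\]
and Eqs.~(\ref{sym}) and (\ref{ball}) give $[2\,\EE\,G]^N\le C\mathrm{e}^{-\sqrt N\chi}$. There are now three possibilities.
\begin{itemize}
\item Equation (\ref{P1}) fails. This has probability at most $2\mathrm{e}^{-cN/L^6}$ by Bernstein's inequality. By the Cauchy--Schwarz inequality the contribution is at most $\mathrm{e}^{CL-cN/L^6}$.
\item Equation (\ref{P2}) fails. The contribution is at most $\mathrm{e}^{CL-C_*(r+1)L}$.
\item Equation (\ref{P3}) fails. Each coordinate of the mean of the law proportional to $G$ is within $C/(k\sqrt N)$ of that of $\EE[X\,\sgn(X\cdot v+s_RZ)]$. Hoeffding's inequality gives $\pi\le2\mathrm{e}^{-N^{1/3}/8}$, so the contribution is at most $\mathrm{e}^{CL-N^{1/3}/8}$.
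\end{itemize}
There are at most $\mathrm{e}^{2rL}$ pairs $(I,v)$ with $|I|=r$. The sum over $r\le4L^{20}$ tends to zero if $C_*$ is large. \epf

We next draw the deterministic consequences of Eqs.~(\ref{P1})--(\ref{P3}). Equation (\ref{P2}) excludes $r=0$. For $\mu\in I$ put $V=X\cdot v-X_\mu v^\mu$. By Eq.~(\ref{P3}),
\[
\PP(|V+s_RZ|<|v^\mu|)=\big|\EE[X_\mu\sgn(X\cdot v+s_RZ)]\big|\ge L^{-10}/2 .
\]
With $\eta=L^{-1/3}$ we have $\PP(s_R|Z|>\eta)=o(L^{-10})$, so $\PP(|V|\le|v^\mu|+\eta)\ge L^{-10}/4$. The independent term $X_\mu v^\mu$ opposes $V$ with probability $1/2$. Hence
\begin{equation}
\PP\big(|X\cdot v|\le\max(|v^\mu|,\eta)\big)\ge L^{-10}/8. \label{piv}
\end{equation}
It follows that $\chi\ge L^{-10}\varphi_{s_R}(\max(|v^\mu|,\eta))/8$. Comparison with Eq.~(\ref{P2}) gives $|v^\mu|^2\ge s^2L-o(1)$ for every $\mu\in I$. Thus $r\le C$, and Eq.~(\ref{piv}) gives $\Delta(v)\le\min_\mu|v^\mu|$. We now use $\chi\ge2^{-r}\varphi_{s_R}(\Delta(v))$ in Eq.~(\ref{P2}), together with $s_R^{-2}=s^{-2}+O(1/L)$, and obtain
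\begin{equation}
N\mathrm{e}^{-\Delta(v)^2/s^2}\le C_2L. \label{marg}
\end{equation}

\noindent\textit{Proof of Theorem \ref{T1}(a).}
Consider any convergent sequence of vectors $v$ satisfying Eqs.~(\ref{P1})--(\ref{P3}) as $N\to\infty$. Its limit has nonzero entries, and its margin is at least $\sqrt\tau$ by Eq.~(\ref{marg}). Since $s_R\to0$, Eq.~(\ref{P3}) shows that the limit is a mixture. So w.h.p.\ every fixed point $\sigma$ has $m_I=\bar v+o(1)$, uniformly, for one of the finitely many mixtures $\bar v$ with $\Delta^2\ge\tau$. If $\sigma$ differs from the corresponding mixture state at $n$ sites, then
\[
\frac{2\Delta(\bar v)\,n}{N}\le\frac1N\sum_i|\xi_{i,I}\cdot\bar v|-m_I\cdot\bar v .
\]
By Hoeffding's inequality and a union bound over $I$ and $\bar v$, the first term on the right is w.h.p.\ $\EE|X\cdot\bar v|+o(1)=|\bar v|^2+o(1)$. Hence $n=o(N)$. \epf

\noindent\textit{Proof of Theorem \ref{T2}(a).}
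Subsequences with $k^2L\ge1$ are covered by Theorem \ref{T1}(a). Otherwise $K\ge1$ gives $1/5\le k^2L\le1$, so $C_2$ is absolute. If $r\ge2$, Eq.~(\ref{P3}) gives $|v^\mu|+|v^\nu|\le1+2N^{-1/3}$ for $\mu\ne\nu$. Then $\Delta(v)\le\frac12+N^{-1/3}$, and Eq.~(\ref{marg}) gives $K\le2C_2L$. With $C_1=3C_2$ we must therefore have $r=1$. Since $|v|$ is bounded away from zero, Eq.~(\ref{P3}) gives $|v|=1-o(1)$. \epf

\section{Construction of the Surviving Fixed Points}
\label{appB}

\subsection{Bounds on the Synaptic Matrix}

Let $J_{S'S}$ be the submatrix with rows $S'$ and columns $S$, and let $\|\cdot\|_F$ be the Frobenius norm.

\begin{lemma}\label{norms}
W.h.p., for all sets $S,S'$,
\begin{align}
\|J_{S'S}\|^2&\le C\,(n/N)\ln(\mathrm{e}N/n)&&\text{if }|S|,|S'|\le n\le N, \label{op}\\
\|J_{S'S}\|_F^2&\le(C/N)(1+|S|/L)(|S|+|S'|)&&\text{if }|S|\le N/L^2. \label{fro}
\end{align}
\end{lemma}
\pf For fixed unit vectors $x,y$, the Hebbian part of $Nx\cdot Jy$ is a sum of $p$ independent centered subexponential variables $(x\cdot\xi^\mu)(y\cdot\xi^\mu)-x\cdot y$. The Gaussian $x\cdot Ay$ has variance at most $1/N$. Thus
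\begin{equation}
\PP(|x\cdot Jy|>t)\le4\exp[-cN\min(t^2/s^2,\,t)]. \label{bil}
\end{equation}
A union bound over the supports and over $1/4$-nets of their unit spheres gives Eq.~(\ref{op}).

For Eq.~(\ref{fro}), the norm bound quoted in Section \ref{method} shows that w.h.p.\ the rows in $S$ satisfy $\|\Xi_S\|^2\le C(p+|S|L)\le CN/L$ for all $|S|\le N/L^2$. Let $S'$ be disjoint from $S$, and condition on $\Xi_S$. The function $(\sum_{i\in S'}|\Xi_S\xi_i|^2)^{1/2}$ is convex and $\|\Xi_S\|$-Lipschitz in the remaining signs, with mean square $p|S||S'|$. By Talagrand's inequality for convex Lipschitz functions \cite{tal}, its square is at most $C(p|S||S'|+t\|\Xi_S\|^2)$, except with probability $C\mathrm{e}^{-t}$. Similarly $\|A_{S'S}\|_F^2\le C(|S||S'|+t)/N$. We take $t=C(|S|+|S'|)L$ and use a union bound. Overlapping sets are handled by the identity $\|J_{S'S}\|_F^2=4\,\EE_T\|J_{S'\cap T,\,S\setminus T}\|_F^2$, where $T$ is a uniformly random set. \epf

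The next lemma is a contraction argument of the kind used in Ref.~\cite{kp}.

\begin{lemma}\label{contr}
Fix $\Delta>0$ and assume Eq.~(\ref{op}). Let $\sigma^*$ have at most $n_0$ stabilities $\le1/L$ and at most $N/L^4$ stabilities $\le\Delta/2$. There is a constant $\delta>0$ such that the following holds for every integer $n\ge1$ with $4n_0\le n\le\delta N$. If $x$ lies in the convex hull of the ball of radius $n$ around $\sigma^*$, then fewer than $n/2$ sites have $\sigma_i^*(Jx)_i\le0$.
\end{lemma}
\pf Otherwise let $S'$ consist of $\lceil n/2\rceil$ such sites. On $S'$ we have $\gamma_i(\sigma^*)\le|(J(x-\sigma^*))_i|$. By Eq.~(\ref{op}) and convexity,
\[
\frac1n\sum_{i\in S'}\gamma_i(\sigma^*)_+^2\le C\,\frac nN\ln\frac{\mathrm{e}N}{n}.
\]
The left side is at least $1/(4L^2)$, which is impossible for $n\le N/L^3$. For $n>N/L^3$ it is at least $\Delta^2/16$, which is impossible if $\delta$ is small. \epf

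\subsection{Mixed Equilibria near a Mixture State}

Fix a mixture $v$ of margin $\Delta$ on a set $I$ of patterns, with state $\sigma^*$. We extend $v$ by zeros outside $I$ and put
\[
\kappa=N\mathrm{e}^{-\Delta^2/s^2},\qquad\rho=\varphi_s(\Delta)\asymp\sqrt{\kappa L/N},\qquad n_1=\lfloor L\sqrt N\rfloor .
\]
Let $\mathcal B$ be the ball of radius $n_1$ around $\sigma^*$. Let $\mathcal G$ be the event that $\|\Xi\|\le2\sqrt N$, $|m(\sigma^*)-v|_\infty\le L/\sqrt N$ and $|R(\sigma^*)-\alpha|\le N^{-1/3}$. It holds w.h.p.\ by the inequalities of Hoeffding and Bernstein.

Given the patterns in $I$, the stability $\gamma_i(\sigma^*)$ is the sum of $\sigma_i^*\xi_{i,I}\cdot m_I-r/N$ and a centered subgaussian variable with variance proxy $s^2$. W.h.p.\ the first term is at least $\Delta-1/L$ for all $i$. The conditional expected number of stabilities $\le\Delta/2$ is then at most $N^{1-c}$, and that of stabilities $\le1/L$ is at most $C\sqrt{\kappa N}$.

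From now on assume $\kappa\le L$. W.h.p.\ Lemma \ref{contr} then applies with $n_0=n_1/4$, and it has two consequences. First, every fixed point within distance $\delta N$ of $\sigma^*$ lies in $\mathcal B$. Second, the correspondence $x\mapsto\sgn(Jx)$, with $\sgn\,0=[-1,1]$, maps the convex hull of $\mathcal B$ into itself. Kakutani's theorem gives a \emph{mixed equilibrium} $x\in\sgn(Jx)$, which agrees with $\sigma^*$ outside at most $n_1$ sites.

Let $S=\{i:|x_i|<1\}$, so that $(Jx)_i=0$ on $S$. We round $x$ to a configuration $\sigma\in\mathcal B$ with independent coordinates of means $x_i$. Then
\begin{equation}
\gamma_i(\sigma)=|(Jx)_i|+\sigma_ie_i,\qquad e=J(\sigma-x), \label{round}
\end{equation}
and $e_i$ is centered and subgaussian with variance proxy $\sum_{j\in S}J_{ij}^2$. The following lemma shows that no nearly stable configuration has many stabilities near zero.

\begin{lemma}\label{weight}
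Let $f_H(t)=1\{t>0\}+H\mathrm{e}^{-|t|}$. For $\kappa\le L$, $N^{-1/2}\le\theta\le N^{-1/5}$ and $1\le H\le N^{1/10}$,
\[
\EE\Big[1_{\mathcal G}\sum_{\sigma\in\mathcal B}\prod_if_H(\gamma_i(\sigma)/\theta)\Big]\le L^C\exp(CHN\rho\theta).
\]
\end{lemma}
\pf We first average over $A$, with $z_i=g_i+\zeta$ as in Lemma \ref{shift}. The event $|\zeta|\le N^{-1/2}$ has probability above $1/2$, and on it $f_H(\gamma_i/\theta)\le f_{6H}((u_i+kz_i)/\theta)$. For $|u|\le L$, the bound $\varphi_k(y-u)\le\varphi_k(u)\mathrm{e}^{|yu|/k^2}$ gives $\EE\,\mathrm{e}^{-|u+kZ|/\theta}\le C\theta\varphi_k(u)$. For $|u|>L$ this expectation is at most $N^{-20}$. Also, $\Phi((u+a)/k)-\Phi(u/k)\ge a\varphi_k(u)/2$ for $|u|\le L$ and $0\le a\le L^{-3}$. With $a=CH\theta$ we conclude that
\[
\EE_A\prod_if_H(\gamma_i/\theta)\le2\prod_i\Big[\Phi\Big(\frac{u_i+a}{k}\Big)+N^{-10}\Big].
\]

On $\mathcal G$, every $\sigma\in\mathcal B$ has $|m-v|_\infty\le3L/\sqrt N$ and $|R-\alpha|\le N^{-1/5}$. We sum over all $\sigma$ with these two properties and apply Lemma \ref{NA} with $b=-a$. Cover the range of $m_I$ by $L^C$ cubes of side $N^{-1/2}$. In the cube with center $v'$ we have $\xi_{i,I}\cdot m_I\le\xi_{i,I}\cdot v'+r/\sqrt N$. We use this bound, drop the constraint on $m_I$, and average over the patterns in $I$. By Eq.~(\ref{sym}), the cube contributes at most twice the average over the allowed $m_\perp$ of
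\[
\big[1+\PP(|X\cdot v'+s_RZ|\le d)+4N^{-10}\big]^N,\qquad d=D_++a+r/\sqrt N\le1/L .
\]
The density of $X\cdot v'+s_RZ$ on $[-1/L,1/L]$ is at most $\varphi_{s_R}(\Delta-2/L)\le C\rho$. So the displayed quantity is at most $C\exp(CHN\rho\theta+C\rho ND_+)$. By Eq.~(\ref{Dtail}), the average of $\mathrm{e}^{C\rho ND_+}$ is at most $C\mathrm{e}^{C\rho^2p}$. Finally, $\rho^2p\le\kappa\le\sqrt{\kappa L}\le CN\rho\theta$. \epf

\noindent\textit{Proof of Theorem \ref{T1}(b).}
Here $\kappa\le N^{-4\epsilon}$ for some $\epsilon\in(0,1/10]$. Take $H=N^\epsilon$ and $\theta_n=L^2\sqrt{n/N}$ for $1\le n\le2n_1$. Call $\sigma\in\mathcal B$ \emph{$n$-marginal} if all its stabilities are at least $-\theta_n$ and at least $n/2$ of them are at most $\theta_n$. The product in Lemma \ref{weight} is then at least $(H/\mathrm{e})^{n/2}$, while $CHN\rho\theta_n\le\sqrt n$. Since $\sum_nL^C\mathrm{e}^{\sqrt n}(\mathrm{e}/H)^{n/2}\to0$, w.h.p.\ there is no $n$-marginal configuration for any $n$.

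Suppose that the mixed equilibrium has $|S|=n\ge1$. By Eq.~(\ref{op}), $J_{ij}^2\le CL/N$, so some rounding has $|e_i|\le\theta_n$ for all $i$. By Eq.~(\ref{round}) it is $n$-marginal. Hence $S$ is empty and $x$ is a fixed point.

Suppose next that two fixed points $\sigma,\sigma'\in\mathcal B$ differ at $n\ge1$ sites. At these sites $0<\gamma_i(\sigma)<|(J(\sigma-\sigma'))_i|$. By Eq.~(\ref{op}), the squares of these stabilities sum to at most $Cn^2L/N$. So $\sigma$ is $n$-marginal, which has been excluded. \epf

\subsection{The Critical Window}

When $\kappa$ is of order $L$, we first find nearly stable configurations and then make one of them stable. For $t_i=\gamma_i(\sigma)/\theta$, put
\[
B(\sigma)=\sum_i\mathrm{e}^{-|t_i|},\qquad F(\sigma)=\sum_i(t_i)_-^2,\qquad t_-=\max(-t,0).
\]

\begin{lemma}\label{near}
There are constants $C_0,c_3>0$ such that, if $\kappa\le c_3L$ and $\theta=C_0/\sqrt N$, then w.h.p.\ some $\sigma\in\mathcal B$ has $B+F\le C(\sqrt{\kappa L}+\ln L)$.
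\end{lemma}
\pf For $0\le n\le n_1$ let $\ell=\max(n,L)$, and evaluate $B$ and $F$ at the scale $\theta=C_0\sqrt{\ell/(LN)}$. We have $\exp(\mathrm{e}^{-|t|}-t_-^2)\le f_4(t)$. We apply Lemma \ref{weight} and Markov's inequality, with failure probability $\ell^{-2}$ for each distinct $\ell$. W.h.p., for all $\ell$ and all $\sigma\in\mathcal B$,
\begin{equation}
B-F\le\Lambda_\ell:=C(\sqrt{\kappa\ell}+\ln\ell), \label{BF}
\end{equation}
where $C$ depends on $C_0$.

Now let $n=|S|$ for the mixed equilibrium. We claim that some rounding has $B-2F\ge n/2$. This is clear for $n=0$, so let $n\ge1$. Put $\varepsilon_i=|e_i|/\theta$ and $w_i=\theta^{-2}\sum_{j\in S}J_{ij}^2$. By Eq.~(\ref{fro}), $\sum_{i\in S'}w_i\le\omega(n+|S'|)$ for every $S'$, where $\omega=O(C_0^{-2})$. So fewer than $n$ sites have $w_i>2\omega$. Let $S'$ consist of these sites and of $S$. Then $\sum_{S'}w_i\le3\omega n$.

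Let $b_i$ be the expectation of $\mathrm{e}^{-|t_i|}-2(t_i)_-^2$ over the rounding. For $i\notin S'$, Eq.~(\ref{round}) gives
\[
b_i\ge\mathrm{e}^{-|(Jx)_i|/\theta}\;\EE\big[\mathrm{e}^{-\varepsilon_i}-2\varepsilon_i^2\mathrm{e}^{\varepsilon_i}\big]\ge0
\]
if $\omega$ is small. For $i\in S$ we have $b_i\ge1-\sqrt{w_i}-2w_i$, and for $i\in S'\setminus S$ we have $b_i\ge-2w_i$. Thus $\sum_ib_i\ge n(1-\sqrt{3\omega}-6\omega)\ge n/2$ for large $C_0$, which proves the claim.

Together with Eq.~(\ref{BF}), the claim gives $F+n/2\le\Lambda_\ell$ and $B\le2\Lambda_\ell$. If $c_3$ is small, the first inequality excludes $n\ge L$. Hence $\ell=L$. \epf

\noindent\textit{Proof of Theorem \ref{T2}(b).}
We use the three-pattern mixture, for which $\kappa=K$, and we may pass to subsequences. If $s^2L\le1/9$, the subgaussian bound on $\gamma_i(\sigma^*)$ shows that $\sigma^*$ itself is a fixed point, except with probability $N^{-1/8+o(1)}$.

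Otherwise write $kA=k'A'+\theta A''$, where $A',A''$ are independent copies of $A$, $\theta=C_0/\sqrt N$ and $k'^2=k^2-\theta^2$. Lemma \ref{near} applies to the network with perturbation $k'A'$, with $c_0=1/10$ and $\kappa\le K$. Take $M=\lfloor N^{\beta/10}\rfloor$ disjoint triples of patterns. By Markov's inequality, w.h.p.\ at least $M/2$ of them yield a configuration $\sigma^a$ as in the lemma, with scaled stabilities $t_i^a$. The mixture states of disjoint triples are independent and uniform, so w.h.p.\ $|\sigma^a\cdot\sigma^b|\le5L\sqrt N$ for all $a\ne b$.

Condition on $\Xi$ and $A'$. In the full network the stabilities of $\sigma^a$ are $\theta(t_i^a+g_i^a)$, where $g_i^a=\sigma_i^a(A''\sigma^a)_i$. W.h.p.\ all $|g_i^a|<3\sqrt L$. So only the sites of $T_a=\{i:t_i^a\le3\sqrt L\}$ can be unstable, and $|T_a|\le\mathrm{e}^{3\sqrt L}(B+F)=N^{o(1)}$.

The Gaussian vector $(g_i^a)$, with $i\in T_a$, has dimension at most $N^{1/10+o(1)}$. By Eq.~(\ref{cov}), its covariance differs from the identity by at most $6L/\sqrt N$ in each entry, and hence by $o(1)$ in Frobenius norm. By Pinsker's inequality its law is within $o(1)$, in total variation, of that of independent standard Gaussians. For independent Gaussians, the events $\{t_i^a+g_i^a>0\text{ for all }i\in T_a\}$ are independent. Each has probability at least
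\[
\prod_i\Phi(t_i^a)\ge\mathrm{e}^{-C(B+F)}\ge N^{-\beta/20},
\]
provided that $c_\beta$ is small. Since $MN^{-\beta/20}\to\infty$, w.h.p.\ one of them occurs, and the corresponding $\sigma^a$ is a fixed point. \epf

\section{Calculation of the Storage Capacity}
\label{appC}

The stability $\gamma_i(\xi^\mu)$ is the sum of $1-1/N$, a Gaussian of variance $k^2(1-1/N)$, and $(p-1)(N-1)$ independent terms $\pm1/N$. For $1/5\le k^2L\le1$, Lemma \ref{dens} therefore gives
\begin{equation}
\PP(\gamma_i(\xi^\mu)\le0)\asymp\PP(\gamma_i(\xi^\mu)\le1/L)\asymp q:=s\,\mathrm{e}^{-1/2s^2},\qquad Npq=\alpha sK^2. \label{q}
\end{equation}

\noindent\textit{Proof of Theorem \ref{T3}(a).}
The hypotheses imply $1/5\le k^2L\le1$. By Eq.~(\ref{q}), w.h.p.\ all stabilities of all patterns exceed $1/L$.

Let $n=\lfloor N/L^4\rfloor$, and suppose that $\gamma_i(\xi^\mu)\le1/2$ on a set $S$ of $n$ sites. Let $J'$ be the synaptic matrix without pattern $\mu$, and put $x=\xi^\mu1_S/\sqrt n$ and $y=\xi^\mu/\sqrt N$. Then $|x\cdot J'y|\ge\frac13\sqrt{n/N}$. By Eq.~(\ref{bil}) for $J'$, this has probability at most $4\mathrm{e}^{-cnL}$. There are at most $\mathrm{e}^{Cn\ln L}$ pairs $(\mu,S)$, so w.h.p.\ it happens for none of them.

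Lemma \ref{contr} now applies to every $\pm\xi^\mu$, with $\Delta=1$ and $n_0=0$. Each synchronous step at least halves any distance up to $\delta N$. This proves the convergence claim and shows that these balls contain no other fixed points. By Theorem \ref{T2}(a) there are none outside them. Finally, $K=C_1L$ gives $\alpha sK^2\asymp\alpha L^{3/2}$. \epf

\noindent\textit{Proof of Theorem \ref{T3}(b).}
We pass to subsequences and use Theorem \ref{T2}(b) with $\beta=1/2$. If $K\le c_{1/2}L$, there is w.h.p.\ a spurious fixed point. If $k^2L\ge1$, note that w.h.p.\ $u_i(\xi^1)\le1.1$ for all $i$. Lemma \ref{shift} with $b=0$ then bounds the conditional probability that $\xi^1$ is a fixed point by $C\Phi(1.1\sqrt L)^N\to0$.

In the remaining case $1/5\le k^2L\le1$ and $K>c_{1/2}L$. Let $U$ count the pairs $(\mu,i)$ with $\gamma_i(\xi^\mu)\le0$. By Eq.~(\ref{q}), $\EE U\asymp Npq\ge ca$ and $q\ge N^{-2}$.

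Let $\gamma=\gamma_i(\xi^\mu)$ and $\gamma'=\gamma_j(\xi^\nu)$ with $(\mu,i)\ne(\nu,j)$. Condition on the rows $i,j$ and the columns $\mu,\nu$ of $\Xi$. Except with probability $N^{-10}$, we have $|\xi_i\cdot\xi_j|\le L\sqrt N$ if $i\ne j$, and $|\xi^\mu\cdot\xi^\nu|\le L\sqrt N$ if $\mu\ne\nu$. Then $\gamma$ and $\gamma'$ are affine in the remaining signs and in $A$. Up to errors $O(L/\sqrt N)$ they have means $1$ and variances $s^2$, and both their Hebbian parts and their Gaussian parts are uncorrelated. With $\lambda=1/s^2$, the bound $\cosh y\le\mathrm{e}^{y^2/2}$ gives
\[
\EE\,\mathrm{e}^{-\lambda(\gamma+\gamma')}\le C\mathrm{e}^{-1/s^2}.
\]
Under the law tilted by $\mathrm{e}^{-\lambda(\gamma+\gamma')}$, the Gaussian parts keep their covariance and remain independent of the signs. So $(\gamma,\gamma')$ has joint density at most $C/k^2$ under that law. Undoing the tilt gives
\[
\PP(\gamma\le0,\gamma'\le0)\le\frac{C\mathrm{e}^{-1/s^2}}{k^2\lambda^2}+N^{-10}\le Cq^2 .
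\]
Thus $\EE U^2\le\EE U+C(\EE U)^2$, and $\PP(U>0)\ge(\EE U)^2/\EE U^2$ is bounded away from zero. On this event some pattern is not a fixed point. \epf

\end{document}
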